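# Small Path Norm Does Not Mean Short Description: The Quasi-Polynomial Cost of Priors and Privacy in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background.** ReLU networks of depth $L$ and path norm one, acting on $[-1,1]^d$, can be learned at margin $\gamma$ from $O((L+\log d)/\gamma^2)$ examples, whatever their width. For shallow networks, a similar guarantee follows from a prior that gives large mass to accurate predictors. Such a prior also yields PAC-Bayes bounds and learning under pure differential privacy. For deep networks, the known priors pay exponentially in $L$. **Contributions.** We prove that no prior achieves a polynomial bound. At a depth and dimension where $O(\gamma^{-5/2})$ examples suffice without privacy, private learning needs $\exp(\Omega(\log^2(1/\gamma)))$ examples. The same lower bound holds for the KL term of PAC-Bayes bounds, for the size of an approximating network, and for online mistakes. We match it, up to the constant in the exponent, for input-convex networks. For general networks, with any 1-Lipschitz activation, we prove an upper bound of $\exp(O(\log^3(1/\gamma)))$ in this regime.

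## 1 Introduction

A long-standing explanation of generalization in large networks is that capacity depends on the magnitude of the weights rather than on their number (Bartlett, 1998). For bounded features, a natural measure of magnitude is the path norm (Neyshabur et al., 2015). At path norm one and margin $\gamma$, uniform convergence gives constant error with

$$N=O\big((L+\log d)/\gamma^2\big) \tag{1}$$

examples (Golowich et al., 2018).

For shallow models there is a concrete reason for such bounds. Sampling units in proportion to their weights produces a small network that computes nearly the same function (Barron, 1993; Schapire et al., 1998). Hence one fixed prior gives substantial mass to a good predictor for every target. This property is stronger than uniform convergence. It is what Occam and PAC-Bayes arguments use, and it characterizes learning under pure differential privacy (Beimel et al., 2019).

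In a deep network, recursive sampling leaves $(L/\gamma)^{O(L)}$ weights (Bartlett, 1998; E and Wojtowytsch, 2020). Uniform convergence bounds once had an exponential dependence on depth too, and (1) removed it. To our knowledge, it has remained open whether it can be removed for priors and for approximation. For privacy, this is the path-norm form of the question of size-independent private margin guarantees raised by Bassily et al. (2022). We show that the exponential dependence can be improved, but only to a quasi-polynomial one.

**Contributions.** In Section 3 we define the *prior complexity* $C$ of a class. It is the negative logarithm of the mass that the best prior guarantees to accurate predictors. We then prove the following bounds.

- In Section 4 we construct input-convex ReLU networks for which
$$C\ \ge\ \frac18\binom{L-1}{k}\qquad\text{at}\qquad \gamma=\frac{4^{-k}}{L+3},\quad \log d=O(L). \tag{2}$$
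Therefore $C$ is not bounded by any polynomial in $L$, $1/\gamma$ and $\log d$.
- In Section 5 we show that input-convex networks satisfy $C\le (L/\gamma)^{O(\log(1/\gamma))}\log(2d)$. This matches (2) when $L$ is a power of $1/\gamma$.
- For arbitrary signs and any 1-Lipschitz activation, we show that $C\le \exp(O(\log^3(L/\gamma)))\log(2d)$.

**Implications.** Deep networks of small path norm generalize for a reason that no data-independent prior captures with polynomially many examples. They need not be close to any network of polynomial size. Pure privacy and online prediction both cost superpolynomially more than ordinary learning on this class.

We discuss earlier work in Section 6 and the scope of the results in Section 7. Full proofs are in the appendices.## 2 Preliminaries

**Notation.** We write $\sigma(z)=\max(z,0)$, use $\oplus$ for addition modulo 2, and let $y_{<t}=(y_1,\dots,y_{t-1})$. The letter $c$ denotes positive absolute constants.

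**Networks.** A network is a finite weighted directed acyclic graph with inputs $1,\dots,d$ and an output node $o$. Input $i$ has value $a_i=x_i$. Every other node computes

$$z_v=\sum_u w_{vu}a_u,\qquad a_v=\sigma(z_v),$$

and $f(x)=z_o$. A constant input can supply biases. The *depth* is the largest number of edges on a path. The *path norm* is the sum, over all paths from an input to $o$, of the product of the absolute weights.

**Hypothesis classes.** We use three classes of depth at most $L$. None restricts the width.

- $\mathcal F_{L,d}$ consists of the ReLU networks of path norm at most one.
- $\mathcal F^{\rm cvx}_{L,d}\subset\mathcal F_{L,d}$ consists of the *input-convex* networks (Amos et al., 2017), in which only edges leaving an input may have negative weight.
- $\mathcal F^{\phi}_{L,d}$ uses a 1-Lipschitz activation $\phi$ with $\phi(0)=0$, and requires $\sum_u|w_{vu}|\le1$ at every node.

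Dividing each hidden node by the path norm of the subnetwork ending there shows that $\mathcal F_{L,d}=\mathcal F^\sigma_{L,d}$ (Neyshabur et al., 2015). This rescaling preserves the signs of the weights.

**Data.** A task is a distribution $D$ on $[-1,1]^d\times\{\pm1\}$. A classifier $h$ has error $\mathrm{err}_D(h)=\Pr_D(h(x)\ne y)$. The task is *$\gamma$-separable* by $\mathcal F$ if some $f\in\mathcal F$ satisfies $yf(x)\ge\gamma$ almost surely.

**Privacy.** A learner is *$\varepsilon$-private* if changing one example changes the probability of any output event by a factor of at most $e^\varepsilon$. Learners may be improper and computationally unbounded.

## 3 Prior Complexity and What It Controls

The following quantity is the margin version of the representation dimension of Beimel et al. (2019).

**Definition 3.1 (Prior complexity).** Let

$$C(\mathcal F,\gamma)=\inf_P\ \sup_D\ -\ln P\{h:\mathrm{err}_D(h)\le 1/4\},$$

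where $P$ ranges over all distributions on classifiers and $D$ over the tasks that are $\gamma$-separable by $\mathcal F$.

The prior may depend on $L$, $d$ and $\gamma$. It may be induced by any architecture and any distribution on its weights.

**Lemma 3.2 (Private sample complexity).** Let $C=C(\mathcal F,\gamma)$ and $0<\varepsilon\le1$.

1. An $\varepsilon$-private learner that reaches error $1/4$ with probability $1/2$ on every $\gamma$-separable task needs at least $(C-\ln2)/\varepsilon$ examples.
2. Some $\varepsilon$-private learner reaches error $1/3$ with probability $2/3$ on these tasks from $O((C+1)/\varepsilon)$ examples.

To bound $C$ from below we use mistake trees, as Feldman and Xiao (2015) do for Boolean classes.

**Definition 3.3.** A *mistake tree of length $T$ at margin $\gamma$* for $\mathcal F$ is a collection of points $x_t(y_{<t})\in[-1,1]^d$ such that, for every $y\in\{\pm1\}^T$, some $f\in\mathcal F$ satisfies

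$$y_t\,f(x_t(y_{<t}))\ge\gamma\qquad\text{for all }t\le T.$$

We write $D_y$ for the law of $(x_t(y_{<t}),y_t)$ with $t$ uniform. Each $D_y$ is $\gamma$-separable.

**Lemma 3.4 (Trees defeat priors).** Given such a tree and any prior $P$, there is a $y$ for which:

1. $P\{h:\mathrm{err}_{D_y}(h)\le1/4\}\le e^{-T/8}$;
2. every distribution $Q$ with $\mathbb E_{h\sim Q}\,\mathrm{err}_{D_y}(h)\le1/4$ has $\mathrm{KL}(Q\|P)\ge T/8$.

In particular, $C(\mathcal F,\gamma)\ge T/8$.

Both lemmas are standard. Appendix A proves them in the form used here.

## 4 Lower Bounds for Deep ReLU Networks

### 4.1 Main Results

**Theorem 4.1 (Long mistake trees).** Let $L\ge2$, $0\le k<L$ and $d\ge4^L$ be integers. Then $\mathcal F^{\rm cvx}_{L,d}$ has a mistake tree of length $\binom{L-1}{k}$ at margin $4^{-k}/(L+3)$.

**Proof idea.** Suppose that in one round of a game, each of two subnetworks outputs an unknown bit with amplitude $\lambda$. One more ReLU layer turns this round into two.

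In the first, the input places the kink of the ReLU so that the network outputs the parity of the two bits, with amplitude $\lambda/4$. One bit is still unknown. In the second, the input uses the known parity to make the two subnetworks agree. The ReLU then acts linearly, and the remaining bit comes out with the full amplitude $\lambda$.

Each layer therefore replaces $\lambda$ by the pair $(\lambda/4,\lambda)$, while adding only $1/2$ to the path norm. After $L-1$ layers, exactly $\binom{L-1}{k}$ rounds have amplitude $4^{-k}$. The full proof is in Appendix B.

**Corollary 4.2 (No polynomial bound).** For small $\gamma>0$, let $L=\lfloor\gamma^{-1/2}\rfloor-3$ and $d=4^L$. There is a number

$$T\ \ge\ 2^{(1/8-o(1))\log_2^2(1/\gamma)}$$

such that the following hold for tasks that are $\gamma$-separable by $\mathcal F^{\rm cvx}_{L,d}$.

1. **PAC-Bayes.** For every prior there is a task on which every posterior of expected error at most $1/4$ has KL divergence at least $T/8$ from the prior.
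2. **Privacy.** An $\varepsilon$-private learner needs $\Omega(T/\varepsilon)$ examples to guarantee error $1/4$ with probability $1/2$.
3. **Approximation.** There is a task on which every ReLU network with error at most $1/4$ has $\Omega((T/L)^{1/3})$ edges. This holds for any depth and any real weights and biases.
4. **Online learning.** Every learner makes at least $T/2$ mistakes in expectation on some $\gamma$-separable sequence.

By Markov's inequality, item 3 also applies to every network that is within $\gamma/4$ of the separating function in $L^1(D)$.

### 4.2 Discussion: Comparison with Uniform Convergence

In the setting of Corollary 4.2, bound (1) is $O(\gamma^{-5/2})$. There is no conflict between the two results. The points of our tree depend on the earlier labels, so they do not form a shattered set.

**Logarithmic depth.** Fix an integer $A\ge2$ and take $L=Ak+1$ and $d=4^L$ in Theorem 4.1. As $k\to\infty$, we have $L=O(\log(1/\gamma))$ and $d\le4\gamma^{-A}$, while

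$$T\ge A^k=\gamma^{-\log_4A+o(1)}.$$

Any fixed polynomial bound thus fails already at logarithmic depth and polynomial dimension.

**Sequential complexity.** A mistake tree shows that the normalized sequential Rademacher complexity over $T$ rounds is at least $\gamma$. For $A=64$ we get $\gamma\sqrt T\ge2^k/(L+3)$. A bound of the form $K(L)\sqrt{\log d/T}$ therefore needs $K(L)=2^{\Omega(L)}$. For ordinary Rademacher complexity, $K(L)=O(\sqrt L)$ suffices.

**Layered architectures.** The construction has skip connections from the inputs. All points of the tree are nonnegative, so each skip connection can be replaced by a chain of ReLUs. This changes neither the path norm nor the values on the tree. The lower bounds thus hold for ordinary layered networks.

## 5 Quasi-Polynomial Upper Bounds

We now construct priors. Each is uniform on a finite set of the following kind.

**Definition 5.1.** A finite set $\mathcal G$ of real functions is an *$\alpha$-code* for $\mathcal F$ if, for every $f\in\mathcal F$, there is a random $g\in\mathcal G$ with

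$$\Pr_g\big(|g(x)-f(x)|>\alpha\big)\le1/4\qquad\text{for every }x\in[-1,1]^d.$$

Suppose $\alpha<\gamma$ and $D$ is $\gamma$-separable. Averaging over $g$ shows that some member of $\mathcal G$ has $\mathrm{err}_D(\operatorname{sign}g)\le1/4$. Hence $C(\mathcal F,\gamma)\le\ln|\mathcal G|$.

**Theorem 5.2 (Short codes).** Let $L\ge2$ and $0<\alpha\le1/2$.

1. $\mathcal F^{\rm cvx}_{L,d}$ has an $\alpha$-code with
$$\ln|\mathcal G|\le(L/\alpha)^{c\log(1/\alpha)}\ln(2d).$$
2. For every 1-Lipschitz $\phi$ with $\phi(0)=0$, the class $\mathcal F^\phi_{L,d}$ has an $\alpha$-code with
$$\ln|\mathcal G|\le(L/\alpha)^{c\log L\,\log(L/\alpha)}\ln(2d).$$

**Proof idea.** Recursive sampling pays a polynomial factor for every layer. We instead sample entire paths, and pay a polynomial factor for every round of refinement.

An input-convex network computes the value of an optimal stopping problem along a random path. Subtracting the cost of stopping with hindsight reduces the bound on that value by a constant factor. So $O(\log(1/\alpha))$ rounds suffice.

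For a general network, we smooth the activation and reduce the smoothing gradually, using Newton steps. A smoothed unit is curved only to the extent that its slope is less than one in magnitude. Each error it introduces therefore comes with a damping of earlier errors, and errors do not accumulate with depth. The full proof is in Appendix C.

**Corollary 5.3 (Order of the prior complexity).** With $L$ and $d$ as in Corollary 4.2,

$$C(\mathcal F^{\rm cvx}_{L,d},\gamma)=e^{\Theta(\log^2(1/\gamma))},\qquad e^{\Omega(\log^2(1/\gamma))}\le C(\mathcal F_{L,d},\gamma)\le e^{O(\log^3(1/\gamma))}.$$

This combines Lemma 3.4, Theorem 4.1, and Theorem 5.2 with $\alpha=\gamma/2$. The codes also give a private guarantee without separability.

**Corollary 5.4 (Private margin bound).** Let $\mathcal G$ be a $(\gamma/2)$-code for $\mathcal F$, and let $H=\ln(2|\mathcal G|)\ln(2N)+\ln(1/\delta)$. There is an $\varepsilon$-private learner that, given $N$ examples from any task $D$, returns with probability $1-\delta$ a classifier $h$ with

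$$\mathrm{err}_D(h)\le\inf_{f\in\mathcal F}\Pr_D\big(yf(x)<\gamma\big)+O\left(\sqrt{\frac HN}+\frac H{\varepsilon N}\right).$$

## 6 Related work

**Sparsifying deep networks.** Bartlett (1998) and E and Wojtowytsch (2020) apply Maurey's sampling argument layer by layer, at a cost exponential in depth. Barron and Klusowski (2019) sample whole paths. Their bounds are polynomial in a larger quantity, which multiplies the path norm by a factor that can grow with the width. Corollary 4.2 shows that such an extra factor cannot be replaced by a polynomial in $L$, $1/\gamma$ and $\log d$. Daniely and Granot (2019, 2024) construct randomized descriptions similar to Definition 5.1, under spectral and Frobenius constraints.

**Limits of priors.** Livni and Moran (2020) show that PAC-Bayes bounds cannot explain the learnability of thresholds. Their example has no margin, and with a margin, linear classifiers do have good PAC-Bayes bounds. Our separation holds with a margin, in a class defined by a standard norm. Bassily et al. (2022) pose their question on private margin bounds for Euclidean inputs and Frobenius norms. Our lower bound does not apply to that class.

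**Online learning.** Rakhlin et al. (2015) bound the sequential complexity of networks with $\ell_1$-bounded rows, losing a polylogarithmic factor in each layer. Section 4.2 shows that an exponential dependence on depth is necessary. The four-bit pattern in our construction is a two-out-of-two visual secret sharing scheme (Naor and Shamir, 1994).

**Optimal stopping.** Repeatedly subtracting hindsight values is an idea of Goldberg and Chen (2018), whose expansion has error $O(1/K)$ after $K$ terms. We restart the hindsight problem at every node and truncate the costs after each round, which gives geometric convergence. The scheme for general activations adapts path-following Newton methods (Nesterov and Nemirovskii, 1994).

## 7 Discussion

**Summary.** The path norm controls uniform convergence polynomially. It controls prior mass and pure private learning only quasi-polynomially. The obstruction is already present in input-convex networks, where we determine its order.

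**The remaining gap.** For networks with arbitrary signs, we have not determined the exact exponent. The power of the logarithm in Corollary 5.3 lies between 2 and 3. The extra factor comes from reducing the smoothing by only $1-\Theta(1/\log L)$ in each Newton step.

**Scope of the lower bound.** The result concerns the worst task for a prior fixed in advance. It does not cover priors fitted to the data or to the input distribution, and it does not cover approximate differential privacy. The construction uses the kink of the ReLU, and we do not know whether it has an analogue for smooth activations.

**Computation.** The private learner searches over a finite code. We make no claim about its running time.

## A Proofs for Prior Complexity (Section 3)

We use the exponential mechanism (McSherry and Talwar, 2007). On a finite class $\mathcal H$ it is $\varepsilon$-private. With probability $1-\delta$, its output has empirical error within $2\ln(|\mathcal H|/\delta)/(\varepsilon N)$ of the minimum. By Hoeffding's inequality and a union bound, with probability $1-\delta$ its error exceeds the best error in $\mathcal H$ by at most

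$$O\left(\sqrt{\frac{\ln(2|\mathcal H|/\delta)}N}+\frac{\ln(2|\mathcal H|/\delta)}{\varepsilon N}\right). \tag{3}$$

**Proof of Lemma 3.2.** For item 1, let $P$ be the learner's output distribution on one fixed sample of size $N$. Any other sample differs from it in at most $N$ examples. Hence every separable task satisfies

$$1/2\le e^{\varepsilon N}P\{h:\mathrm{err}_D(h)\le1/4\},$$

which gives $C\le\varepsilon N+\ln2$.

For item 2, we replace the prior by a list of draws made before seeing the data, as in Beimel et al. (2019) and Buzaglo et al. (2024). Choose a prior that guarantees mass at least $e^{-C-1}$, and draw $\lceil3e^{C+1}\rceil$ classifiers from it. With probability at least $1-e^{-3}$, one of them has error at most $1/4$. Apply (3) to this list, with $\delta=1/4$ and excess error $1/12$. ∎

**Proof of Lemma 3.4.** Fix $h$ and draw $y$ uniformly. The prediction $h(x_t(y_{<t}))$ is determined by $y_{<t}$. The $T$ error indicators are therefore independent fair bits, and Hoeffding's lemma gives

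$$\mathbb E_y\exp\big(T(\tfrac12-\mathrm{err}_{D_y}(h))\big)\le e^{T/8}.$$

Averaging over $h\sim P$, we find a $y$ with

$$\mathbb E_{h\sim P}\exp\big(T(\tfrac12-\mathrm{err}_{D_y}(h))\big)\le e^{T/8}.$$

Markov's inequality gives item 1. The inequality $\mathrm{KL}(Q\|P)\ge\mathbb E_QZ-\ln\mathbb E_Pe^Z$ gives $\mathrm{KL}(Q\|P)\ge T/4-T/8$, which is item 2. ∎

## B Proofs of the Lower Bounds (Section 4)

### B.1 The Construction

The induction carries an extra bit $e$, which lets the input negate the bit that the network outputs.

**Lemma B.1.** For every $j\ge0$, let $d_j=(7\cdot4^j-1)/3$. There exist:

- amplitudes $\lambda_1,\dots,\lambda_{2^j}$, of which exactly $\binom jk$ equal $4^{-k}$ for each $0\le k\le j$;
- input-convex networks $f_b$ on $d_j$ inputs, indexed by $b\in\{0,1\}^{2^j}$, of depth at most $j+1$ and path norm at most $1+j/2$;
- points $x_t(b_{<t};e)\in\{0,1,4^{-1},\dots,4^{-j}\}^{d_j}$, for $t\le2^j$ and $e\in\{0,1\}$,

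such that for all $b$, $t$ and $e$,

$$f_b\big(x_t(b_{<t};e)\big)=\lambda_t\cdot(b_t\oplus e). \tag{4}$$

**Proof.** For $j=0$, let $f_0$ and $f_1$ return the first and second coordinate, respectively. Take the point $(e,1-e)$ and $\lambda_1=1$.

Assume the lemma for $j$. Write a string of length $2^{j+1}$ as $(p_1,b_1,p_2,b_2,\dots)$, and set $b'=p\oplus b$. The new input consists of four blocks of $d_j$ coordinates and one scalar $\theta$. Define

$$F(x^1,x^2,x^3,x^4,\theta)=\tfrac14\,\sigma\big(f_b(x^1)+f_{b'}(x^2)-\theta\big)+\tfrac14\,\sigma\big(f_b(x^3)+f_{b'}(x^4)-\theta\big).$$

This network has $4d_j+1=d_{j+1}$ inputs and is input-convex. The linear output nodes of the subnetworks merge into the two new ReLUs, so the depth grows by one. The path norm is at most

$$\tfrac12\big(2(1+j/2)+1\big)=1+(j+1)/2.$$

*Round $2t-1$.* The available prefix determines $b_{<t}$ and $b'_{<t}$. Take $\theta=\lambda_t$ and

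$$x^1=x_t(b_{<t};0),\quad x^2=x_t(b'_{<t};e\oplus1),\quad x^3=x_t(b_{<t};1),\quad x^4=x_t(b'_{<t};e).$$

Put $s=p_t\oplus e$. By (4), the two ReLUs receive $\lambda_t$ times the pairs of bits

$$(b_t,\ b_t\oplus s\oplus1)\qquad\text{and}\qquad(b_t\oplus1,\ b_t\oplus s).$$

If $s=0$, each pair contains exactly one 1, and $F=0$. If $s=1$, one pair is $(1,1)$ and the other is $(0,0)$, and $F=\lambda_t/4$. In both cases $F=(\lambda_t/4)(p_t\oplus e)$.

*Round $2t$.* The prefix now also contains $p_t$. Take $\theta=0$ and

$$x^1=x^3=x_t(b_{<t};e),\qquad x^2=x^4=x_t(b'_{<t};e\oplus p_t).$$

Since $b'_t\oplus p_t=b_t$, all four subnetworks output $\lambda_t(b_t\oplus e)$. So does $F$.

This proves (4) with amplitudes $(\lambda_1/4,\lambda_1,\lambda_2/4,\lambda_2,\dots)$. The number of these equal to $4^{-k}$ is $\binom j{k-1}+\binom jk=\binom{j+1}k$. ∎

**Proof of Theorem 4.1.** Apply Lemma B.1 with $j=L-1$ and $e=0$. Keep the $\binom{L-1}k$ rounds of amplitude $4^{-k}$, and fix $b_t=0$ in all other rounds. In the kept rounds the bits are free, and we use the labels $2b_t-1$.

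Add one input $\tau$, set to $4^{-k}/2$ at every point of the tree. The network

$$\frac{f_b(x)-\tau}{2+j/2}$$

is input-convex, has depth at most $L$, and has path norm at most one. It uses $d_j+1\le4^L$ inputs, and we set any further coordinates to zero. In each kept round its value is $(2b_t-1)4^{-k}/(L+3)$. Each point depends only on earlier labels. ∎

### B.2 Consequences

**Proof of Corollary 4.2.** Take $k=\lfloor\frac14\log_2(1/\gamma)\rfloor$. Both $4^{-k}$ and $1/(L+3)$ are at least $\gamma^{1/2}$. Theorem 4.1 therefore gives a tree at margin $\gamma$, of length

$$T=\binom{L-1}k\ge\Big(\frac{L-1}k\Big)^k=2^{(1/8-o(1))\log_2^2(1/\gamma)}.$$

Items 1 and 2 follow from Lemmas 3.4 and 3.2. For item 4, follow the tree with uniformly random labels. Every prediction is then wrong with probability $1/2$.

For item 3, we count the classifiers that networks with at most $s$ edges induce on the points of the tree. There are $\exp(O(s\log(d+s)))$ choices of graph. Each graph reads at most $s$ coordinates, and each coordinate takes at most $L+2$ values on the tree. The graph therefore sees at most $(L+2)^s$ distinct inputs.

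A ReLU architecture with $W$ parameters and $U$ units has VC dimension $O(WU)$ (Bartlett et al., 2019), which here is $O(s^2)$. By Sauer's lemma, each graph induces $\exp(O(s^3\log L))$ classifiers. Since $\log d=O(L)$, the total is at most $\exp(cs^3L)$.

Apply Lemma 3.4 to the uniform prior on one representative of each classifier. If $cs^3L<T/8$, every representative has mass greater than $e^{-T/8}$. On the task given by the lemma, none of them can have error at most $1/4$. ∎

## C Proofs of the Upper Bounds (Section 5)

### C.1 Sampling and Counting

Normalize the network so that $\sum_u|w_{vu}|\le1$ at every node. Add an input that is always zero, and use it to make all these sums equal to one. All node values lie in $[-1,1]$.

From a non-input node $v$, step to the predecessor $U=u$ with probability $|w_{vu}|$, and let $S$ be the sign of that edge. Then

$$z_v=\mathbb E_v[S\,a_U].$$

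Repeating this step until an input is reached gives a *random path from $v$*. It has at most $L$ edges, and its law does not depend on $x$.

**Bounding the number of nodes.** Independently at each node, replace the incoming edges by $n_0=\lceil(16L/\alpha)^2\rceil$ draws of $(U,S)$, each with weight $S/n_0$. This preserves the depth, the normalization and input-convexity.

Fix $x$, and mark the new values with primes. The draws at $v$ are independent of the new values of its predecessors. Hence

$$\mathbb E|z'_v-z_v|\le n_0^{-1/2}+\max_{u\to v}\mathbb E|a'_u-a_u|.$$

By induction, the expected error at the output is at most $L/\sqrt{n_0}\le\alpha/16$. The error exceeds $\alpha/2$ with probability at most $1/8$. At most $M=2n_0^L$ nodes still have a path to the output.

It therefore suffices to approximate a network with at most $M$ nodes to accuracy $\alpha/2$, with probability $7/8$ at each fixed $x$. Only $\ln M=O(L\log(L/\alpha))$ will enter the bounds.

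**Counting schemes.** Both proofs use a scheme with $K$ rounds, in which each node holds a few real numbers called its state. The initial state is a prescribed function of $x$ and of a label of $O(\log(2dL))$ bits.

In each round, every node draws $n$ fresh independent paths starting from itself. Its new state is a prescribed function of the round number, of $x$, and of the following data for each path:

- its length, its signs, and its final input;
- the previous states of the nodes on it.

The prescribed functions do not depend on the network.

Unfolding this recursion describes each state, as a function of $x$, without naming any hidden node. If $b_k$ bits suffice after $k$ rounds, then

$$b_k\le n\big((L+1)b_{k-1}+O(L+\log(2d))\big).$$

The functions that the output node can hold after $K$ rounds thus belong to a set $\mathcal G$, independent of the network, with

$$\ln|\mathcal G|\le(cnL)^{K+1}\ln(2d). \tag{5}$$

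### C.2 Input-Convex Networks

Treat $x_i$ and $-x_i$ as separate inputs, so that all weights are nonnegative.

A *stopping instance* assigns to each node a quitting cost $q_v\ge0$, and to each non-input node a running cost $r_v\ge0$. Its value is $V_v=q_v$ at inputs, and elsewhere

$$V_v=\min\{q_v,\ r_v+\mathbb E_vV_U\}. \tag{6}$$

Along a path $v_0,\dots,v_m$, let $R_t=\sum_{i<t}r_{v_i}$. Quitting at time $t$ costs $R_t+q_{v_t}$. Induction on (6) gives two facts:

- $V_{v_0}$ is at most the expected cost of any stopping rule that quits by time $m$.
- Changing every $q_v$ by at most $\eta$ and every $r_v$ by at most $2\eta$ changes $V$ by at most $(2L+1)\eta$.

Define the hindsight cost of a path, and its mean from $v$, by

$$\Pi=\min_{0\le t\le m}(R_t+q_{v_t}),\qquad \ell_v=\mathbb E_v\Pi.$$

Write $[z]_B$ for the point of $[0,B]$ nearest to $z$.

**Lemma C.1 (Geometric reduction).** Suppose all costs lie in $[0,B]$, and let $B'=3B/4$. The instance with costs

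$$q'_v=[\,q_v-\ell_v\,]_{B'},\qquad r'_v=[\,r_v+\mathbb E_v\ell_U-\ell_v\,]_{B'}$$

has value $V-\ell$.

**Proof.** The hindsight cost of a path from $v$ is the minimum of two terms: $q_v$, and $r_v$ plus the hindsight cost of the rest of the path. Thus $\ell_v\le q_v$ and $\ell_v\le r_v+\mathbb E_v\ell_U$. The new costs are therefore nonnegative before truncation. Subtracting $\ell_v$ from (6) shows that, before truncation, their value is $V-\ell$.

We claim that $V_v-\ell_v\le B'$ at every node. Consider the rule that quits at the first time $t$ at which

$$R_t+q_{v_t}\le B/2,\qquad\text{or } v_t \text{ is an input},\qquad\text{or } R_t+r_{v_t}>B/2.$$

When it quits, $R_t\le B/2$. There are two cases.

- If $\Pi\le B/2$, the first condition is met at some time. Since $R_t$ is nondecreasing, the rule does not quit before the first such time. It pays at most $B/2$.
- If $\Pi>B/2$, the rule pays at most $3B/2$, which is at most $\Pi+B$.

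Let $\pi=\Pr_v(\Pi>B/2)$. The two cases give $V_v-\ell_v\le(1+\pi)B/2$. We also have $V_v\le B$ and $\ell_v\ge\pi B/2$, so $V_v-\ell_v\le(1-\pi/2)B$. Averaging these two bounds proves the claim.

Finally, by induction from the inputs, truncating the new costs at $B'$ replaces each value $V_v-\ell_v$ by $\min\{V_v-\ell_v,B'\}$. By the claim, this changes nothing. ∎

**Proof of Theorem 5.2, item 1.** Start with $r=0$. Set $q_v=1-a_v$ at inputs, $q_v=1$ at hidden nodes, and $q_o=2$. By (6), hidden nodes have value $1-a_v$, and the output has value $V^0_o=1-f(x)$. All costs lie in $[0,B_0]$, where $B_k=2(3/4)^k$. Let

$$K=\lceil\log_{4/3}(8/\alpha)\rceil,\qquad \eta=\frac{\alpha}{4K(2L+2)},\qquad n=\lceil2\eta^{-2}\ln(32MK)\rceil.$$

In round $k=0,\dots,K-1$, each node estimates $\ell_v$ by the average hindsight cost $\hat\ell^k_v$ of its $n$ paths. It estimates $\mathbb E_v\ell_U$ from the same paths with their first node removed. It then updates its costs by the formulas of Lemma C.1, using these estimates and $B'=B_{k+1}$. It also keeps the running sum of its estimates $\hat\ell^k_v$.

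Hindsight costs lie in $[0,2]$. Apply Hoeffding's inequality conditionally on the earlier rounds. With probability at least $1-4MKe^{-n\eta^2/2}\ge7/8$, every estimate is within $\eta$ of its mean in the current instance.

On this event, each updated quitting cost is within $\eta$ of the one in Lemma C.1, and each running cost is within $2\eta$. The values of successive instances therefore satisfy

$$\big|V^k_o-\hat\ell^k_o-V^{k+1}_o\big|\le(2L+2)\eta.$$

Since $0\le V^K_o\le B_K\le\alpha/4$, summing over the rounds gives

$$\Big|f(x)-\Big(1-\sum_{k<K}\hat\ell^k_o\Big)\Big|\le\alpha/2.$$

Here $K=O(\log(1/\alpha))$ and $n=(L/\alpha)^{O(1)}$, so (5) gives the stated bound. ∎

### C.3 General Signs and Activations

Let $\xi$ have density $e^{-|t|}/2$. For $\mu>0$, define

$$\phi_\mu(z)=\mathbb E\,\phi(z+\mu\xi),\qquad \kappa_\mu(z)=1-|\phi'_\mu(z)|.$$

The function $\phi_\mu$ is 1-Lipschitz, is continuously differentiable in $(z,\mu)$, and satisfies $|\phi_\mu-\phi|\le\mu$. Let $z^\mu_v$ and $a^\mu_v$ be the values of the network with activation $\phi_\mu$, and put $z^0_v=z_v$. Let $\Lambda=1+\ln(2L)$.

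**Lemma C.2 (Curvature is bounded by lost slope).** For all $z$ and all $|t|\le\mu$,

$$|\phi_\mu(z+t)-\phi_\mu(z)-t\phi'_\mu(z)|\le\kappa_\mu(z)\,t^2/\mu, \tag{7}$$

$$|\partial_\mu\phi_\mu(z)|\le\kappa_\mu(z)\ln(2L)+1/L. \tag{8}$$

**Proof.** Choose $s\in\{\pm1\}$ with $s\phi'_\mu(z)\ge0$, and let $\psi=1-s\phi'$. Then $0\le\psi\le2$ almost everywhere, and $\mathbb E\,\psi(z+\mu\xi)=\kappa_\mu(z)$.

A shift by $t$ changes the density of $z+\mu\xi$ by a factor between $e^{-|t|/\mu}$ and $e^{|t|/\mu}$. Hence, for $|t|\le\mu$,

$$|\phi'_\mu(z+t)-\phi'_\mu(z)|\le(e^{|t|/\mu}-1)\,\kappa_\mu(z)\le2|t|\,\kappa_\mu(z)/\mu.$$

Integrating gives (7).

Since $\mathbb E\xi=0$, we have $|\partial_\mu\phi_\mu(z)|=|\mathbb E[\xi\,\psi(z+\mu\xi)]|$. For any $A>0$, this is at most

$$A\kappa_\mu(z)+2\,\mathbb E(|\xi|-A)_+=A\kappa_\mu(z)+2e^{-A}.$$

Taking $A=\ln(2L)$ gives (8). ∎

**Lemma C.3 (Effect of smoothing).** For every non-input node $v$ and all $\mu,\mu'\ge0$,

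$$|z^\mu_v-z^{\mu'}_v|\le\Lambda|\mu-\mu'|.$$

**Proof.** Let $j$ be the length of the longest path from an input to $v$. We show by induction on $j$ that $|\partial_\mu z^\mu_v|\le\ln(2L)+j/L$ for $\mu>0$.

Inputs do not depend on $\mu$. For a hidden predecessor $u$ of $v$, write $\kappa=\kappa_\mu(z^\mu_u)$. The chain rule and (8) give

$$|\partial_\mu a^\mu_u|\le(1-\kappa)\Big(\ln(2L)+\frac{j-1}L\Big)+\kappa\ln(2L)+\frac1L\le\ln(2L)+\frac jL.$$

Averaging over $u$ completes the induction. Now integrate in $\mu$, using continuity at $\mu=0$. ∎

Given estimates $\hat z_u$, replace the activation at each hidden node $u$ by its tangent

$$z\mapsto\phi_\mu(\hat z_u)+\phi'_\mu(\hat z_u)(z-\hat z_u). \tag{9}$$

Let $\tilde z_v$ and $\tilde a_v$ be the values of the resulting affine network.

**Lemma C.4 (Newton step).** Suppose $|\hat z_u-z^\mu_u|\le\rho\le\mu$ at every hidden node. Then $|\tilde z_v-z^\mu_v|\le\rho^2/\mu$ at every non-input node.

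**Proof.** Inputs have no error. Suppose the bound holds at a hidden node $u$, and write $\kappa=\kappa_\mu(\hat z_u)$. By (7),

$$|\tilde a_u-a^\mu_u|\le(1-\kappa)|\tilde z_u-z^\mu_u|+\kappa\rho^2/\mu\le\rho^2/\mu.$$

Averaging over predecessors proves the bound by induction. ∎

**Proof of Theorem 5.2, item 2.** Let

$$\mu_k=8\Big(1+\frac1{8\Lambda}\Big)^{-k},$$

and let $K$ be the first index with $\mu_K\le\alpha/(4\Lambda)$. Then $K=O(\Lambda\log(\Lambda/\alpha))$ and $\mu_K=\Omega(\alpha/\Lambda)$. We maintain estimates satisfying

$$|\hat z^k_v-z^{\mu_k}_v|\le\mu_k/4\qquad\text{at every non-input node } v. \tag{10}$$

*Initialization.* Let $\hat z^0_v$ be the integer nearest to the value of $z^{\mu_0}_v$ on the input $x=0$. By Lemma C.3 its magnitude is at most $8\Lambda+1$, so it is a valid label. Changing the input from $0$ to $x$ changes each node by at most 1. The error is thus at most $3/2$, and (10) holds for $k=0$.

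*One round.* Assume (10) for $k-1$. Lemma C.3 gives

$$|\hat z^{k-1}_v-z^{\mu_k}_v|\le\frac{\mu_{k-1}}4+\Lambda(\mu_{k-1}-\mu_k)\le\frac9{32}\mu_k+\frac18\mu_k=\frac{13}{32}\mu_k.$$

Linearize $\phi_{\mu_k}$ at these estimates. Since $(13/32)^2<3/16$, Lemma C.4 gives

$$|\tilde z_v-z^{\mu_k}_v|\le3\mu_k/16.$$

To estimate $\tilde z_v$, draw a random path from $v$. Start with the value of its final input and move back to $v$, applying the edge signs and the maps (9) of the intermediate nodes. Call the result $Y$. These maps are affine, so the Markov property gives $\mathbb EY=\tilde z_v$, conditionally on the earlier rounds.

By (10) and Lemma C.3, we have $|\hat z^{k-1}_u|\le11\Lambda$. Each map (9) therefore has slope at most 1 and intercept at most $30\Lambda$ in magnitude. Hence $|Y|\le31\Lambda L$.

Let $\hat z^k_v$ be the average of $Y$ over $n$ fresh paths. By Hoeffding's inequality, some

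$$n=O\big((\Lambda L/\mu_K)^2\ln(16MK)\big)=(L/\alpha)^{O(1)}$$

ensures $|\hat z^k_v-\tilde z_v|\le\mu_k/16$, except with probability $1/(8MK)$. When this holds at every node, so does (10) for $k$.

*Conclusion.* By a union bound, (10) holds in all rounds with probability at least $7/8$. In that case Lemma C.3 gives

$$|\hat z^K_o-f(x)|\le(\Lambda+\tfrac14)\mu_K\le\alpha/2.$$

Since $K=O(\log L\,\log(L/\alpha))$, the stated bound follows from (5). ∎

### C.4 The Private Margin Bound

**Proof of Corollary 5.4.** Let $m$ be the smallest odd integer exceeding $8\ln N$. Let $\mathcal H$ consist of the signs of pointwise medians of $m$ members of $\mathcal G$, so that $\ln|\mathcal H|\le m\ln|\mathcal G|$.

Fix $f\in\mathcal F$, and draw $m$ independent functions from its distribution on $\mathcal G$. At each $x$, Hoeffding's inequality shows that their median is within $\gamma/2$ of $f(x)$, except with probability $e^{-m/8}\le1/N$. Averaging over $D$, some $h\in\mathcal H$ satisfies

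$$\mathrm{err}_D(h)\le\Pr_D(yf(x)<\gamma)+1/N.$$

The class $\mathcal H$ does not depend on $f$ or on the data. Run the exponential mechanism on it and apply (3). ∎
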